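# Hyper Product Inverse Moment Priors in Ultrahigh-Dimensional Generalized Linear Models: Selection Consistency, a Cube-Root Signal Condition and Scale Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variable selection with the product inverse moment prior when its common scale has an arbitrary hyperprior and all models of size at most $m$ have equal prior weight. The setting is a canonical generalized linear model with $p\ge n$ bounded covariates, $m\log p=o(n)$ and sparse curvature conditions. We prove that the posterior probability of the true model tends to 1 under explicit conditions on the true size $s$, which may grow, on the smallest coefficient, and on the tails of the hyperprior. For fixed $s$, a suitable hyperprior needs only $n\beta_{\min}^2\gtrsim\log p$. In the Gaussian model, $n\beta_{\min}^2\gtrsim s^{1/3}\log p+s^{2/3}$ suffices over all bounded well-conditioned designs, and when $s\to\infty$ no hyperprior attains a smaller order over this class. A condition on the lower tail is necessary: if the true coefficients are fixed and $m\to\infty$, every fixed gamma hyperprior sends the posterior probability of the true model to 0. The consistency theorem of Hosseinpour Samim Mamaghani and Eskandari is therefore false as stated, and our results correct and strengthen it.

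*Keywords:* Nonlocal prior; Hyperprior; Strong selection consistency; Beta-min condition; Generalized linear model.

## 1 Introduction

When a generalized linear model (GLM) has far more covariates than observations, a Bayesian selection procedure must discard a very large number of false models without losing weak signals. It is *strongly selection consistent* if the posterior probability of the true model tends to 1 in probability.

Nonlocal priors, introduced in [8], discourage false inclusions through a density that vanishes at zero. The product inverse moment (piMOM) prior of [9] gives each included coefficient the density

$$\pi(x\mid\tau)=\frac{\tau^{r/2}}{\Gamma(r/2)}\,|x|^{-(r+1)}\exp(-\tau/x^2),\tag{1}$$

with scale $\tau>0$ and fixed order $r>0$. Below, $s$ is the size of the true model and $\beta_{\min}$ is the smallest absolute value of its coefficients.

For linear regression with $p\le n$, consistency was proved in [9]. For $p\gg n$, [14] treat a fixed true model and a deterministic scale $\log p\ll\tau\ll n$. They identify $\sqrt{n\tau}$ as the order of the penalty on a spurious covariate, an observation we use throughout. Hierarchical nonlocal priors with polynomially many covariates are studied in [4].

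For GLMs with fixed $p$, [15] place a gamma hyperprior on $\tau$. In high dimensions, [3] give each coefficient its own inverse gamma scale and assume $\log p=O(n^{1/3})$. For logistic regression, [5] treat the hyper product moment prior with $s$ fixed and $\beta_{\min}^2\gtrsim\max\{\log p/n,1/\log p\}$. The closest work is [7]. It asserts consistency of the gamma mixture of (1) for a fixed true model, when $\log p=O(n^\alpha)$, the model size is at most $(n/\log p)^\alpha$ and $\beta_{\min}^2\gtrsim\max\{s\log p/n,1/\log p\}$.

More is known for local priors. The order $\beta_{\min}^2\gtrsim\log p/n$ is reached in [10] when $s^3\log p=o(n)$. For fixed-design logistic regression, [11] reach it when $s^2\log p=o(n)$ and $s^3=o(n\log p)$.

Our first goal is a consistency theorem for an arbitrary hyperprior and growing $s$. Theorem 1 removes the floor $1/\log p$ and replaces $s\log p$ by $q^{1/3}\log p+q^{2/3}$, plus a curvature term. Here $q\le s$ measures how many true covariates a single covariate can be correlated with.

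Our second goal is to find out which requirements are real. Theorem 2 shows that, in the Gaussian model, no hyperprior improves the order $q^{1/3}\log p+q^{2/3}$. Theorem 3 shows that the hyperprior must give extremely little mass to small scales. A fixed gamma distribution gives too much, which disproves the assertion of [7].

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Problem modeling

### 2.1 Methodology

Let $X$ be a fixed $n\times p$ design with rows $x_i^\top$. The responses are independent and follow a natural exponential family whose cumulant function $\psi$ is finite on $\mathbb R$. Up to a constant, the log likelihood is

$$\ell(\beta)=\sum_{i=1}^n\{y_ix_i^\top\beta-\psi(x_i^\top\beta)\}.$$

As in the theoretical section of [7], the link is canonical, the dispersion is 1 and there is no separate intercept. The true vector $\beta^0$ has support $t$, with $|t|=s$. All these quantities may depend on $n$.

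The model prior is uniform on $\{k\subseteq\{1,\dots,p\}:|k|\le m\}$, and sums over models run over this set. Given $k$ and $\tau$, the coefficients in $k$ are independent with density (1). The common scale $\tau$ has a distribution $H=H_n$ on $(0,\infty)$. Put

$$M_k(\tau)=\int \exp\{\ell(\beta_k)-\ell(\beta^0)\}\prod_{j\in k}\pi(\beta_j\mid\tau)\,d\beta_k.\tag{2}$$

Then

$$\pi(k\mid y)=\frac{\int M_k\,dH}{\sum_{k'}\int M_{k'}\,dH}.\tag{3}$$

The prior of [7] is the case in which $H$ is gamma with shape $a$ and rate $b$. We read the exponent in equation (3) of [7] coordinatewise, as its score function (10) does. The diagonal Fisher weights used there amount to rescaling the columns of $X$.

## 3 Theoretical properties

Write $h=\sqrt n(\beta-\beta^0)$ and $Z=n^{-1/2}X^\top(y-Ey)$. Then

$$\ell(\beta)-\ell(\beta^0)=Z^\top h-D(h),\tag{4}$$

where $D$ is the Kullback–Leibler divergence, a nonrandom convex function. The unit Fisher information is $F=\nabla^2D(0)$. Call $T$ *admissible* if $T=t\cup k$ with $|k|\le m$. Unmarked norms are Euclidean or spectral.

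The following conditions involve a constant $K\ge1$ and sequences $N$ and $q$.

**Condition (A1):** $p\ge n$, $1\le s<m$ and $m\log p=o(\min\{n,N\})$.

**Condition (A2):** $|x_{ij}|\le K$ and $\psi''(x_i^\top\beta^0+u)\le Ke^{K|u|}$ for all $i,j$ and all real $u$.

The bound on $\psi''$ is automatic in Gaussian and logistic regression. In Poisson regression it holds when the true means are bounded.

**Condition (A3):** $D(h)\ge\|h\|^2/K$ whenever $h$ is supported on an admissible set and $\|h\|^2\le N$.

**Condition (A4):** For every admissible $T$ with $|T|\le2s$, we have $\lambda_{\max}(X_T^\top X_T/n)\le K$ and

$$\|\nabla^2_{TT}D(h)-F_{TT}\|\le K\|h\|/\sqrt N$$

for all $h$ supported on $T$ with $\|h\|^2\le N$.

Condition (A3) is a form of restricted strong convexity [12], and (A4) is a Lipschitz condition on the Hessian as in [2]. The number $N$ acts as an effective sample size. Proposition 1 gives values for it.

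**Condition (A5):** Let $\nu_j=F_{tt}^{-1}F_{tj}$ for $j\notin t$, and let $\nu_j$ be the $j$th column of $F_{tt}^{-1}$ for $j\in t$. Then $\max_j\|\nu_j\|_1\le K\sqrt q$, where $1\le q\le s$.

Conditions (A2)–(A4) give $\|\nu_j\|\le K^3$. Hence (A5) always holds with $q=s$, after enlarging $K$. The norms $\|\nu_j\|_1$, $j\notin t$, are familiar from the irrepresentable condition for the lasso [16], but we do not need them to be below 1.

**Proposition 1.** *Suppose that $1\le s<m$, that $|x_{ij}|\le K$, that $\lambda_{\min}(F_{TT})\ge1/K$ for admissible $T$, and that the eigenvalue bound in (A4) holds. Let $v$ range over unit vectors supported on admissible sets. Then (A2)–(A4) hold, with a larger constant, in each of these cases:*

*(a) the Gaussian model, with any $N$;*

*(b) the logistic or Poisson model with $\max_i|x_i^\top\beta^0|\le K$, with $N=n/m$;*

*(c) the models in (b), with $N=n/s$, if also $n^{-1}\sum_i\min\{(x_i^\top v)^2,1\}\ge1/K$ for all $v$;*

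*(d) the logistic model, with $N=n$, if $n^{-1}\sum_i|x_i^\top v|^3\le K$ for all $v$.*

*If $m\log p=o(n)$ and $K$ is a large enough constant, a design of independent random signs satisfies the extra condition in (c) with probability tending to 1.*

For fixed $s$, part (b) covers the size bound of [7] when $\alpha<1/2$. Part (c) covers it for every $\alpha<1$.

Define

$$\Lambda_0=\log p+q^{1/3}+\frac{s^2}{N},\qquad \Lambda_1=\min\Big\{\frac{n\beta_{\min}^2}{q^{1/3}},\ \frac{Nq^2}{s^2}\Big\},\tag{5}$$

$$A=\sum_{j\in t}(\beta_j^0)^{-2},\qquad w(\tau)=\prod_{j\in t}n^{-1/2}\pi(\beta^0_j\mid\tau).$$

**Theorem 1 (Strong selection consistency).** *Suppose (A1)–(A5) hold. There are constants $C_0,c>0$, depending only on $K$ and $r$, with the following property. Let $\tau_-,\tau_+$ satisfy*

$$C_0\Lambda_0\le\sqrt{n\tau_-}\le\sqrt{n\tau_+}\le\Lambda_1/C_0.\tag{6}$$

*(i) With probability tending to 1, simultaneously for all $\tau\in[\tau_-,\tau_+]$,*

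$$\sum_{k\ne t}M_k(\tau)\le e^{-c\sqrt{n\tau}}M_t(\tau).$$

*(ii) Put $W=\int_{[\tau_-,\tau_+]}w\,dH$. If*

$$H(\tau<\tau_-)\le p^{-2m}W,\qquad H(\tau>\tau_+)\le e^{\tau_+A/5-C_0(s+\log p)}\,W,\tag{7}$$

*then $\pi(t\mid y)\xrightarrow{P}1$.*

Every hyperprior supported on $[\tau_-,\tau_+]$ satisfies (7). The gamma family can also be kept, provided that its shape grows or its lower tail is removed.

**Corollary 1.** *Suppose (A1)–(A5) hold. Then $\pi(t\mid y)\xrightarrow{P}1$ in each of the following cases.*

*(i) We have $\max_j|\beta^0_j|\le p^K$ and*

$$n\beta_{\min}^2\ge2C_0^2\,q^{1/3}\Lambda_0,\qquad Nq^2\ge2C_0^2\,s^2\Lambda_0,\tag{8}$$

*and $H$ is gamma with mean $2(C_0\Lambda_0)^2/n$ and shape $a\ge C_1m\Lambda_0$. Here $C_1$ depends only on $K,r$.*

*(ii) The size $s$ is fixed, $\max_j|\beta_j^0|\le K$, $N\ge n/m$ and $n\beta_{\min}^2\ge C_2\log p$, and $H$ is a fixed gamma$(a,b)$ law conditioned on $\tau\ge(2C_0\log p)^2/n$. Here $C_2$ depends only on $K,r,s,a,b$.*

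The second inequality in (8) holds automatically for large $n$ when $q=s$. For logistic regression as in Proposition 1(d) with bounded $q$, (8) reduces to $n\beta_{\min}^2\ge C\log p$ and $s^2\log p\le cn$. The cubic sparsity conditions of [10, 11] are then unnecessary. On the other hand, [11] need no bound on $q$.

In the Gaussian model $N$ may be arbitrarily large, so (8) becomes

$$n\beta_{\min}^2\ge C(q^{1/3}\log p+q^{2/3}).$$

Neither term can be reduced.

**Theorem 2 (Sharpness of the signal condition).** *Consider the Gaussian model with $p\ge n$, $1\le q\le s<m$ and $m\log p=o(n)$. Let $B\ge36\log p$ and $B=o(q^{1/3}\log p+q^{2/3})$. For large $n$ there are $X$ and $\beta^0$, with $|t|=s$ and $n\beta_{\min}^2=B$, which satisfy (A2)–(A5) with an absolute constant $K$ and every $N$, and for which*

$$\sup_H\pi(t\mid y)\xrightarrow{P}0.$$

The supremum is inside the limit, so a data-dependent scale does not help. The reason is that the prior shifts each true coefficient slightly. A spurious covariate correlated with $q$ true ones can then enter the model by offsetting these shifts.

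The next theorem concerns the first condition in (7). Once the common scale is small, every spurious covariate is cheap, while the hyperprior charges for the small scale only once.

**Theorem 3 (Scale collapse).** *Suppose $p\ge n$, $2\le 2s\le m$, $m\log p=o(n)$, $n\beta_{\min}^2\ge K^{-1}\log p$, and (A2) holds. There is $c>0$, depending only on $K,r$, such that, with $\tau_c=\{c\log(p/m)\}^2/n$, the inequality*

$$\int_{(0,\tau_c]}w\,dH\ge(m/p)^{m/4}\tag{9}$$

*implies $\pi(t\mid y)+\pi(|k|\le m/20\mid y)\xrightarrow{P}0$.*

**Corollary 2.** *Suppose (A1) and (A2) hold, $t$ and $\beta^0_t$ are fixed, and $m\to\infty$.*

*(i) If $H$ is a fixed gamma law, possibly conditioned on $\tau\le\log p$, then $\pi(t\mid y)\xrightarrow{P}0$.*

*(ii) If $(\log p)^2/n\to\infty$, the same holds for every fixed $H$.*

*(iii) Let $H$ be a fixed inverse gamma law. Assume also (A3), (A4), $N\ge n/m$ and $\log(p/m)\ge K^{-1}\log p$. There are constants $c_3,C_3>0$ such that $\pi(t\mid y)\xrightarrow{P}1$ if $m(\log p)^3\le c_3n$, and $\pi(t\mid y)\xrightarrow{P}0$ if $m(\log p)^3\ge C_3n$.*

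For a concrete counterexample, take logistic regression with fixed $\beta_t^0$, $p=\lceil e^{n^\alpha}\rceil$ and $m=\lfloor(n/\log p)^\alpha\rfloor$. Take a sign design with the restricted isometry property stated in the Appendix. All four conditions of [7] hold, yet $\pi(t\mid y)\to0$ by part (i). If the theorem of [7] is instead read with a deterministic $\tau\le\log p$, part (ii) disproves it with $\tau=1$ and $\alpha>1/2$.

## 4 Conclusion

Under (A1)–(A5), a piMOM mixture selects the true model when its hyperprior keeps the scale in the window (6), in the sense of (7). The true size may grow and the signals may be much weaker than in earlier results for hierarchical nonlocal priors. A fixed gamma hyperprior, in contrast, fails even for fixed signals once the size bound diverges.

Several questions remain. Sharpness of the signal condition is proved in the Gaussian model, and we have not shown that the terms involving $N$ are necessary in other GLMs. The hyperprior in Corollary 1(i) uses the order of $\Lambda_0$, and the constants are not optimized. The results concern the exact posterior, not its Laplace approximation or a search algorithm.

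## 5 Appendix

We use two published results.

- *Prékopa's theorem* [13]: a marginal of a log-concave function is log-concave.
- *Restricted isometry* [1]: if $m\log p=o(n)$ and $X$ has independent random sign entries, then with probability tending to 1 all eigenvalues of $X_T^\top X_T/n$ lie in $[1/2,3/2]$, for all $|T|\le2m$.

### 5.1 Preliminary lemmas

Unless stated otherwise, $c$ and $C$ depend only on $K,r$. The sample size is large, with a threshold that does not depend on $\tau$. Put

$$L=\log p,\qquad B=n\beta_{\min}^2,\qquad \theta^0=\sqrt n\beta^0,\qquad \Lambda=\sqrt{n\tau}.$$

The prior density of $\sqrt n\beta_j$ is $f(x)=\Lambda^r\Gamma(r/2)^{-1}|x|^{-r-1}e^{-\Lambda^2/x^2}$. Thus $w(\tau)=\prod_{j\in t}f(\theta_j^0)$ and

$$M_k(\tau)=\int e^{Z^\top h-D(h)}\prod_{j\in k}f(\theta^0_j+h_j)\,dh_k,\tag{10}$$

where $h_j=-\theta_j^0$ for $j\notin k$. Fubini's theorem gives $EM_k(\tau)=1$. We use this identity to discard sets of small prior mass, in the standard way [6].

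For all $\Lambda$ above a constant,

$$f(x)\le C\Lambda^{-1}e^{-\Lambda^2/(2x^2)}\le e^{-\Lambda^2/(2x^2)}\le1.\tag{11}$$

Under $f$, the variable $\Lambda^2/x^2$ is gamma$(r/2,1)$. Hence, for every $\Lambda>0$ and $\lambda\ge\Lambda$,

$$\int_{x^2\le\lambda}f(x)\,dx\ge ce^{-2\lambda}.\tag{12}$$

**Lemma 1.** *Under (A1)–(A4), the event*

$$\mathcal E=\Big\{\|Z_t\|^2\le C(s+L),\quad \max_j\big(|Z_j|+|\nu_j^\top Z_t|\big)\le C\sqrt L\Big\}$$

*has probability tending to 1.*

*Proof.* Let $v$ be a coordinate vector or one of the $\nu_j$, padded with zeros. Then $\|Xv\|^2\le Cn$ and $\max_i|x_i^\top v|\le C\sqrt s$. Since $sL=o(n)$, (A2) gives

$$\log E\exp(\pm\sqrt L\,v^\top Z)=D(\pm\sqrt L\,v)\le CL.$$

Markov's inequality and a union bound over these $2p$ vectors give the second inequality in $\mathcal E$.

By (A2), the fourth cumulants of the responses are bounded. Therefore $E\|Z_t\|^2\le Cs$ and

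$$\operatorname{Var}\|Z_t\|^2\le2\operatorname{tr}F_{tt}^2+Cs^2/n\le Cs.$$

Chebyshev's inequality gives the first inequality. ∎

**Lemma 2.** *Assume (A2), $B\ge4$ and $\Lambda\le B$. Let $k\supseteq t$ and $u=|k\setminus t|$. Let $\lambda\ge\Lambda$ satisfy $s+u\lambda\le n$. Then, for every $y$,*

$$M_k(\tau)\ge w(\tau)\exp\{-Cs-Cu(1+\lambda)\}.$$

*Proof.* Take independent $h_j$, uniform on $[-1,1]$ for $j\in t$, and with density $f$ conditioned on $h_j^2\le\lambda$ for $j\in k\setminus t$. Write $E_h$ for the expectation. By symmetry, $E_hZ^\top h=0$.

Given the magnitudes $|h_j|$, the variable $v_i=x_i^\top h/\sqrt n$ is a Rademacher sum with variance at most $K^2\|h\|^2/n\le K^2$. Cauchy–Schwarz and its sub-Gaussian moments bound the conditional mean of $v_i^2e^{K|v_i|}$ by $C\|h\|^2/n$. So (A2) gives $E_hD(h)\le C(s+u\lambda)$.

For $j\in t$ we have $(\log f)''(x)\ge-6\Lambda^2/x^4\ge-96$ on $[\theta_j^0-1,\theta^0_j+1]$. Hence $E_h\log f(\theta_j^0+h_j)\ge\log f(\theta_j^0)-C$. Restrict (10) to the support of this distribution, and apply (12) and Jensen's inequality. ∎

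### 5.2 Proof of Theorem 1

Write $\varepsilon=1/C_0$. The constants $c,C$ do not depend on $\varepsilon$, which is chosen small after them. In Steps 1–5 we work on $\mathcal E$ and fix $\tau\in[\tau_-,\tau_+]$.

**Step 1: consequences of (6).** Put

$$g=\Lambda^2B^{-3/2}+B^{-1/2},\qquad Q=s+L+sg^2.$$

Each of $L$, $q^{1/3}$ and $s^2/N$ is at most $\varepsilon\Lambda$. Also $\Lambda\le\varepsilon Bq^{-1/3}$ and $\Lambda\le\varepsilon Nq^2/s^2$. Hence

$$qg^2\le2q\Lambda^4/B^3+2q/B\le4\varepsilon^3\Lambda.$$

In particular $sg^2\le\varepsilon\Lambda s/q$. This is at most $\varepsilon\min\{s\Lambda,N\}$, and its square is at most $\varepsilon^3N\Lambda$. We obtain

$$qg^2\le\varepsilon\Lambda,\qquad g\le\varepsilon\sqrt B,\qquad Q\le3\varepsilon\min\{s\Lambda,N\},\qquad Q^2/N\le9\varepsilon\Lambda.\tag{13}$$

Call $j\in t$ *regular* if $|h_j|\le|\theta_j^0|/2$, and *displaced* otherwise. A true covariate omitted from $k$ is displaced, and we say that its prior factor in (10) is 1.

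On the regular interval put $\phi_j(x)=\log f(\theta_j^0+x)$. Extend $\phi_j$ to a $C^1$ function on $\mathbb R$ that is affine on each side of that interval. Then $|\phi_j'|\le Cg$, and $\phi_j'$ is Lipschitz with constant $C(\Lambda^2/B^2+1/B)\le C\varepsilon$.

For displaced $j$,

$$h_j^2\ge B/4\ge\Lambda,\qquad g\le2\varepsilon|h_j|,\qquad \Lambda^2/(\theta_j^0)^2\le2g|h_j|.\tag{14}$$

It follows that $-\phi_j(0)\le2g|h_j|+(r+1)\log(2|h_j|)$. Together with $f\le1$, this gives two bounds.

- **(P1)** The prior factor of any $j\in t$ is at most $\exp\{\phi_j(0)+C(1+g)|h_j|\}$.
- **(P2)** For displaced $j$, both its prior factor and $e^{\phi_j(h_j)}$ are at most $\exp\{\phi_j(0)+C\varepsilon h_j^2\}$.

**Step 2: large models and distant parameters.** Let $\kappa(h)=\min\{\|h\|^2,\sqrt N\|h\|\}$. By (A3) and convexity, $D\ge\kappa/K$ on admissible supports. We shall use

$$x\|h\|\le\delta\kappa(h)+x^2/(4\delta)\qquad(0\le x\le\delta\sqrt N).\tag{15}$$

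Fix $k$, and put $U=k\setminus t$ and $u=|U|$. By Lemma 1, (A1) and (15),

$$Z^\top h\le\kappa(h)/(4K)+C(s+L+uL).$$

We have $\sum_{j\in U}h_j^{-2}\ge u^2/\|h\|^2$. Treating $\|h\|^2\le N$ and $\|h\|^2>N$ separately gives

$$\frac{\kappa(h)}{4K}+\sum_{j\in U}\frac{\Lambda^2}{2h_j^2}\ge c\min\{u\Lambda,N\}.$$

Since $uL\le\varepsilon\min\{u\Lambda,N\}$, it follows that

$$Z^\top h-D(h)-\sum_{j\in U}\frac{\Lambda^2}{2h_j^2}\le C(s+L)-3uL-c\min\{u\Lambda,N\}-\frac{\kappa(h)}{2K}.\tag{16}$$

Because $|k|\le N$, we have $\kappa(h)\ge\min\{\|h_k\|^2,\|h_k\|_1\}$. At most $2^sp^u$ models have a given $u$. Therefore

$$\sum_kp^{-3u}\int e^{-\kappa(h)/(8K)}dh_k\le\sum_{u\ge0}2^sp^{-2u}C^{s+u}\le e^{Cs}.\tag{17}$$

Let $\rho=c_0\sqrt N$, where $c_0\le1/2$ depends only on $K$ and is chosen in Step 3. Call $(k,h)$ *far* if $u>s$ or $\|h\|>\rho$, and *near* otherwise.

By (P1), (13) and (15), the product of the prior factors on $t$ is at most

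$$w(\tau)e^{C\sqrt Q\|h\|}\le w(\tau)e^{CQ+\kappa(h)/(4K)}.$$

At a far point, $c\min\{u\Lambda,N\}+\kappa(h)/(8K)\ge c'\min\{s\Lambda,N\}$. By (11), (16) and (17), the far part of $\sum_kM_k(\tau)$ is thus at most

$$w(\tau)\exp\{CQ-c'\min(s\Lambda,N)\}\le e^{-c\Lambda}M_t(\tau).\tag{18}$$

The last step uses (13), $\Lambda\le N$ and Lemma 2 with $k=t$.

**Step 3: integrating out the regular coordinates.** Fix a smooth function $\chi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put

$$R(h)=\chi(\|h\|/\rho)\{D(h)-h^\top Fh/2\},\qquad \widetilde D(h)=h^\top Fh/2+R(h).$$

Then $\widetilde D=D$ for $\|h\|\le\rho$. Let $T$ be admissible with $|T|\le2s$. By (A4), on all of $\mathbb R^T$,

$$\|\nabla R(h)\|\le C\|h\|^2/\sqrt N,\qquad\|\nabla^2R(h)\|\le Cc_0,\tag{19}$$

with $C$ independent of $c_0$. Choose $c_0$ so that $Cc_0\le1/(2K)$. Note that the eigenvalues of $F_{TT}$ lie in $[2/K,K^2]$.

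Let $U=T\setminus t$ and $V\subseteq t$, and put $S=t\setminus V$ and $J=U\cup V$. On $\mathbb R^T$ define

$$\Psi(h)=Z^\top h-\widetilde D(h)+\sum_{j\in S}\phi_j(h_j),\qquad \Phi(h_J)=\log\int_{\mathbb R^S}e^{\Psi(h)}dh_S.$$

The gradient of $\Psi$ is $C$-Lipschitz, and $\Psi+\|h\|^2/(2K)$ is concave. These facts justify the differentiation under the integral and the integrations by parts below.

Let $\mu$ be the probability measure on $\mathbb R^S$ proportional to $e^{\Psi(h_S,0)}$, and let $\gamma=\nabla\Phi(0)=E_\mu\nabla_J\Psi$. Then

$$\gamma^\top h_J-C\|h_J\|^2\le\Phi(h_J)-\Phi(0)\le\gamma^\top h_J-\frac{\|h_J\|^2}{2K}.\tag{20}$$

The lower bound follows from the Lipschitz gradient and Jensen's inequality. The upper bound follows from Prékopa's theorem applied to $\exp\{\Psi+\|h_J\|^2/(2K)\}$.

**Step 4: the gradient bound.** We claim that

$$\|\gamma\|^2\le C\varepsilon|J|\Lambda.\tag{21}$$

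Integration by parts gives $E_\mu\nabla_S\Psi=0$ and $E_\mu h_S^\top\nabla_S\Psi=-|S|$. By the second identity and strong concavity,

$$K^{-1}E_\mu\|h_S\|^2\le s+\|\nabla_S\Psi(0)\|\,(E_\mu\|h_S\|^2)^{1/2}.$$

Since $\|\nabla_S\Psi(0)\|^2\le CQ$, we get

$$E_\mu\|h_S\|^2\le CQ.\tag{22}$$

Put $\bar h=E_\mu h_S$ and $e=E_\mu\nabla_TR$. Define $v\in\mathbb R^T$ by $v_j=E_\mu\phi_j'(h_j)$ on $S$ and $v_J=0$. The first identity and the definition of $\gamma$ read

$$0=Z_S+v_S-e_S-F_{SS}\bar h,\qquad \gamma=Z_J-e_J-F_{JS}\bar h.$$

Hence $\gamma=\Pi(Z_T+v-e)$, where $\Pi x=x_J-F_{JS}F_{SS}^{-1}x_S$ and $\|\Pi\|\le C$. By (19), (22) and (13),

$$\|\Pi e\|^2\le CQ^2/N\le C\varepsilon\Lambda.$$

For $x\in\mathbb R^T$, let $\xi=F_{tt}^{-1}x_t$ and $x^*=x-F_{Tt}\xi$. Then $x_t^*=0$. Also $x_j^*=x_j-\nu_j^\top x_t$ on $U$, and $\xi_j=\nu_j^\top x_t$ on $V$. Since $\Pi F_{TS}=0$, we have $\Pi x=x_J^*+\Pi F_{TV}\xi_V$. Therefore

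$$\|\Pi x\|^2\le C|J|\max_{j\in J}\big(|x_j|+|\nu_j^\top x_t|\big)^2.$$

For $x=Z_T$ this is at most $C|J|L$, by Lemma 1. For $x=v$ it is at most $C|J|qg^2$, by (A5). Both bounds are at most $C\varepsilon|J|\Lambda$, which proves (21).

**Step 5: the near part.** Define

$$\widetilde M=\int_{\mathbb R^t}\exp\Big\{Z^\top h-\widetilde D(h)+\sum_{j\in t}\phi_j(h_j)\Big\}dh_t.$$

For every choice of $T$ and $V$ above, this equals $\int\exp\{\Phi(h_V,0_U)+\sum_{j\in V}\phi_j(h_j)\}dh_V$. Apply Jensen's inequality on $[-\frac12,\frac12]^V$ with the lower bound in (20). The linear terms average to zero, so

$$\widetilde M\ge\exp\Big\{\Phi(0)+\sum_{j\in V}\phi_j(0)-C|V|\Big\}.$$

With (21) and the upper bound in (20), this yields

$$\exp\Big\{\Phi(h_J)+\sum_{j\in V}\phi_j(0)\Big\}\le\widetilde M\exp\Big\{C\varepsilon|J|\Lambda-\frac{\|h_J\|^2}{4K}\Big\}.\tag{23}$$

Let $k\ne t$ and $T=t\cup k$. Consider the near part of (10) on which the displaced set is exactly $V$. Here $J\neq\emptyset$ and $D=\widetilde D$, and the prior factors on $S$ equal $e^{\phi_j}$. Enlarge the domain of $h_S$ to $\mathbb R^S$ and apply (P2), (11) and (23). This part is at most

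$$\widetilde Me^{C\varepsilon|J|\Lambda}\int\exp\Big\{-\frac{\|h_J\|^2}{8K}-\sum_{j\in U}\frac{\Lambda^2}{2h_j^2}\Big\}\prod_{j\in V}1\{h_j^2\ge\Lambda\}\,dh_{J\cap k}.$$

Each coordinate of $J$ contributes at most $Ce^{-c\Lambda}$. For $j\in V$, integrated or not, this is because $h_j^2\ge\Lambda$. For $j\in U$ it follows from $h_j^2/(16K)+\Lambda^2/(2h_j^2)\ge c\Lambda$. So this part is at most $\widetilde Me^{-c|J|\Lambda}$.

The set $J$ determines $U$ and $V$, and leaves at most $2^{|J|}$ choices of $k$. The near part of $\sum_{k\ne t}M_k(\tau)$ is therefore at most

$$\widetilde M\sum_{i\ge1}(2pe^{-c\Lambda})^i\le e^{-c\Lambda/2}\widetilde M.\tag{24}$$

It remains to compare $\widetilde M$ with $M_t(\tau)$. Take $T=t$. By (P2) and the same calculation, points with a displaced coordinate contribute at most $\widetilde M/4$ to $\widetilde M$. By (22) with $J=\emptyset$, points with $\|h\|>\rho$ contribute at most $(CQ/\rho^2)\widetilde M\le\widetilde M/4$. At all other points the integrands of $\widetilde M$ and $M_t(\tau)$ agree. Hence $\widetilde M\le2M_t(\tau)$.

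The event $\mathcal E$ does not depend on $\tau$, so (18) and (24) prove part (i).

**Step 6: scales outside the window.** Lemma 2 gives $\int M_t\,dH\ge e^{-Cs}W$. There are at most $2p^m$ models, so (7) gives

$$E\sum_k\int_{\tau<\tau_-}M_k\,dH\le2p^{-m}W=o(e^{-Cs}W).$$

By Markov's inequality, these scales are negligible.

For $\tau>\tau_+$, take $\Lambda$ and $g$ at their values for $\tau_+$. By (11), the prior density at scale $\tau$ is at most $e^{-\Lambda^2/(2x^2)}$. A regular coordinate thus has prior factor at most $\exp\{-\Lambda^2/(5(\theta^0_j)^2)\}$, and a displaced one has factor at most 1. By (13) and (14),

$$\sum_{j\text{ displaced}}\frac{\Lambda^2}{(\theta_j^0)^2}\le\min\{4\varepsilon\|h\|^2,\ 2g\sqrt s\|h\|\}\le\frac{\kappa(h)}{4K}.$$

The product of the prior factors on $t$ is therefore at most $\exp\{-\tau_+A/5+\kappa(h)/(4K)\}$. On $\mathcal E$, (16) and (17) now give

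$$\sum_kM_k(\tau)\le\exp\{C(s+L)-\tau_+A/5\}\qquad(\tau>\tau_+).$$

By (7), these scales contribute $o(e^{-Cs}W)$ once $C_0$ is large. Integrating part (i) over $[\tau_-,\tau_+]$ completes the proof. ∎

### 5.3 Proof of Theorem 2

The assumptions imply $q\to\infty$ and

$$\omega_n:=q\max\{L,\sqrt B\}^3/B^3\to\infty.$$

**The design.** Choose powers of four $n_0\in(n/8,n/2]$ and $q_0\in(q/8,q/2]$. The $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I$ has entries $\pm1$, orthogonal columns and row sums 2. Let $v_1,\dots,v_{n_0}$ be the columns of its Kronecker power of order $n_0$, multiplied by $\sqrt{n/n_0}$ and padded with zeros to length $n$.

Let $G_1,G_2$ be the first two consecutive blocks of $q_0$ indices. By the Kronecker structure, $q_0^{-1/2}\sum_{j\in G_i}v_j$ has entries bounded by $\sqrt8$. Take $t=\{1,\dots,s\}$ and the columns

$$X_j=v_j\quad(j\le s),\qquad X_{s+i}=v_{s+i}+q_0^{-1/2}\sum_{j\in G_i}v_j\quad(i=1,2).$$

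The other columns vanish on the first $n_0$ rows. On the remaining rows they form a sign matrix with the restricted isometry property, scaled so that each column has squared norm $n$.

All entries are bounded, and the eigenvalues of $F_{TT}$ lie in $[1/3,3]$ for admissible $T$. Moreover $F_{tt}=I$ and $\max_j\|\nu_j\|_1=\sqrt{q_0}$. So (A2)–(A5) hold. Set $\theta_j^0=24\sqrt B$ on $G_2$ and $\theta_j^0=\sqrt B$ on $t\setminus G_2$.

Put $z_j=\theta_j^0+Z_j$ and $\zeta_i=v_{s+i}^\top(y-Ey)/\sqrt n$. With probability tending to 1, we have $\max_{j\in t}|Z_j|\le2\sqrt L$ and $\max_i\zeta_i^2\le L/5$. On this event $z_j\in[\theta_j^0/2,2\theta_j^0]$ and $z_j\ge3\sqrt L$ for $j\in t$. By (3), it suffices to prove on this event that

$$\sum_{j\notin t}M_{t\cup\{j\}}(\tau)\ge c\sqrt p\,M_t(\tau)\qquad\text{for all }\tau>0.\tag{25}$$

**Small scales.** Let $\Lambda\le L/5$ and $j>s+2$. Orthogonality, the symmetry of $f$ and (12) with $\lambda=L/5$ give

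$$\frac{M_{t\cup\{j\}}(\tau)}{M_t(\tau)}=\int f(x)\cosh(xZ_j)e^{-x^2/2}dx\ge cp^{-1/2}.$$

Summing over $j$ proves (25).

**Larger scales.** Let $\Lambda>L/5$. Given the model $t$ and $\tau$, the coordinates $\theta_j=\sqrt n\beta_j$ are independent a posteriori, with densities proportional to $f(x)e^{xz_j-x^2/2}$.

Each is negative with probability at most $2p^{-2}$. Indeed, reflection bounds the probability of $(-\infty,-\sqrt L]$ by $e^{-2z_j\sqrt L}\le p^{-2}$. Also $f$ increases on $(0,2\sqrt L)$. So the unnormalized mass of $(-\sqrt L,0)$ is at most $\sqrt Lf(\sqrt L)$, while that of $(\sqrt L,2\sqrt L)$ is at least $p^2\sqrt Lf(\sqrt L)$.

Let $E^+$ denote posterior expectation given that all coordinates are positive. Put

$$\delta_j=E^+\theta_j-z_j,\qquad\Delta_i=q_0^{-1/2}\sum_{j\in G_i}\delta_j.$$

Adding column $s+i$ with scaled coefficient $x$ changes the log likelihood by $x\{\zeta_i-q_0^{-1/2}\sum_{j\in G_i}(\theta_j-z_j)\}-x^2$. Jensen's inequality gives

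$$\frac{M_{t\cup\{s+i\}}(\tau)}{M_t(\tau)}\ge\frac12\int f(x)e^{x(\zeta_i-\Delta_i)-x^2}dx.$$

Suppose that $|\Delta_i|\ge10\sqrt\Lambda$. Restrict the integral to $\sqrt\Lambda\le|x|\le2\sqrt\Lambda$, with $x$ of sign opposite to $\Delta_i$. There the exponent is at least $5\Lambda$ and $f(x)\ge e^{-2\Lambda}$. The ratio is then at least $e^{3\Lambda}\ge p^{3/5}$, which gives (25).

It remains to show that $\max_i\Delta_i^2/\Lambda\to\infty$ uniformly in $\Lambda>L/5$. Integration by parts on $(0,\infty)$ gives

$$\delta_j=E^+(\log f)'(\theta_j)=2\Lambda^2E^+\theta_j^{-3}-(r+1)E^+\theta_j^{-1}.\tag{26}$$

*Case 1: $\Lambda^2\ge9(r+1)B$.* Let $j\in G_1$ and $\eta=E^+\theta_j^{-1}$. If $\delta_j<\sqrt\Lambda$, Jensen's inequality gives $\eta\ge1/(3\max\{\sqrt B,\sqrt\Lambda\})$, so $\Lambda^2\eta^2\ge r+1$. Then (26) and $E^+\theta_j^{-3}\ge\eta^3$ give $\delta_j\ge\Lambda^2\eta^3$. Whether or not $\delta_j<\sqrt\Lambda$, we conclude that

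$$\delta_j\ge\tfrac1{27}\min\{\Lambda^2B^{-3/2},\sqrt\Lambda\}.$$

Hence $\Delta_1^2/\Lambda\ge cq\min\{\Lambda^3/B^3,1\}\ge c\min\{\omega_n,q\}$.

*Case 2: $\Lambda^2<9(r+1)B$.* Let $j\in G_2$ and $z=z_j\in[12\sqrt B,48\sqrt B]$. For $x\ge z/2$ we have $(\log f)'(x)\le-(r+1)/(2x)$. Moreover,

$$\int_0^\infty f(x)e^{-(x-z)^2/2}dx\ge cz^{-r-1},\qquad\int_0^\infty(f+|f'|)\le3.$$

The first bound comes from the interval $[z,z+1]$, and the second from unimodality on $(0,\infty)$ and (11). Thus the region $|x-z|>z/2$ contributes at most $Cz^{r+1}e^{-z^2/8}=o(1/z)$, both to the probability and to the expectation in (26).

It follows that $\delta_j\le-c/\sqrt B$. Since $L<5\Lambda\le C\sqrt B$, we get $\Delta_2^2/\Lambda\ge cq/B^{3/2}\ge c\omega_n$. ∎

### 5.4 Proof of Theorem 3

Put $L'=\log(p/m)$, which tends to infinity, and $u=m-s\ge m/2$. There are $\binom{p-s}{u}\ge(p/m)^u$ models of size $m$ containing $t$.

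Apply Lemma 2 to each of them with $\lambda=cL'$, where $c\le1/K$ is small. For $\tau\le\tau_c$ and every $y$,

$$\sum_kM_k(\tau)\ge w(\tau)\exp\{u(L'-C-CcL')-Cs\}\ge w(\tau)e^{mL'/3}.$$

By (9), the denominator of (3) is at least $e^{mL'/12}$. The sum of the numerators over $k=t$ and over $|k|\le m/20$ has expectation at most

$$1+(20ep/m)^{m/20}=o(e^{mL'/12}).$$

Markov's inequality finishes the proof. ∎

### 5.5 Proofs of Proposition 1 and the corollaries

*Proof of Proposition 1.* Condition (A2) is immediate in each case. In (a), $D(h)=h^\top Fh/2$.

In (b) and (c), $|\psi'''|\le\psi''$, so $\psi''(\eta+u)/\psi''(\eta)\in[e^{-|u|},e^{|u|}]$. For $h$ supported on $T$, the increments $u_i=x_i^\top h/\sqrt n$ satisfy $|u_i|\le K\sqrt{|T|/n}\,\|h\|$. This gives (A3) for $N=n/m$, and (A4) for every $N\le n/s$.

In (c), observation $i$ contributes at least $c\min\{u_i^2,1\}$ to $D(h)$. If $\|h\|^2\le n$ and $v=h/\|h\|$, this is at least $c(\|h\|^2/n)\min\{(x_i^\top v)^2,1\}$. Summing gives (A3).

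In (d), the boundedness of $\psi'''$ and Hölder's inequality give $\|\nabla^2_{TT}D(h)-F_{TT}\|\le C\|h\|/\sqrt n$ on every admissible $T$. This proves (A4), and also $D(h)\ge c\|h\|^2$ for $\|h\|\le c\sqrt n$. Convexity extends the last bound to $\|h\|\le\sqrt n$ with a smaller constant.

For random signs, the Paley–Zygmund inequality bounds the mean of $\min\{(x_i^\top v)^2,1\}$ below by an absolute constant. Symmetrization and contraction, with $\|v\|_1\le\sqrt{2m}$, bound the expected uniform deviation of the average by $C\sqrt{mL/n}\to0$. ∎

*Proof of Corollary 1.* (i) Take $\tau_-=(C_0\Lambda_0)^2/n$ and $\tau_+=4\tau_-$. Then (8) gives (6). By Chernoff's bound, each tail in (7) has mass at most $e^{-a/6}$. On the window, $w(\tau)\ge\exp(-s\Lambda-CsL)$, so $W\ge e^{-Cs\Lambda_0}$. Thus (7) holds for $C_1$ large.

(ii) Constants may now depend on $s,a,b$, but not on $C_2$. Take $q=s$, $\tau_-=(2C_0L)^2/n$ and $\tau_+=\Lambda_1^2/(C_0^2n)$. For $C_2$ large, (6) holds and $\tau_+\ge2\tau_-$. The lower tail is empty.

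The interval $[\tau_-,2\tau_-]$ has $H$-mass at least $cn^{-a}$, and $w\ge p^{-C}$ on it. Hence $W\ge p^{-C}$. Finally,

$$\tau_+A\ge c\min\{B,N^2/B\},\qquad N^2/B\ge N/(K^2m)\gg L.$$

So the right side of the second inequality in (7) exceeds 1 when $C_2$ is large. ∎

*Proof of Corollary 2.* Constants may depend on $\beta^0_t$ and on the fixed law defining $H$. We have $w(\tau)=c\,n^{-s/2}\tau^{rs/2}e^{-A\tau}$. Also $m\log(p/m)/\log n\to\infty$, so the right side of (9) is eventually below every fixed power of $1/n$.

(i) The interval $[1/(2n),1/n]$ lies in $(0,\tau_c]$ and contributes at least $n^{-C}$ to (9).

(ii) Here $\tau_c\to\infty$, so the integral in (9) is at least $cn^{-s/2}$.

(iii) Let $\tau'=\min\{\tau_c,1\}$. The interval $[\tau'/2,\tau']$ contributes at least $n^{-C}e^{-Cn/L^2}$. So (9) holds if $mL^3\ge C_3n$ with $C_3$ large.

Now let $mL^3\le c_3n$. Enlarge $K$ so that (A5) holds with $q=s$, and take $\tau_\pm$ as in the proof of Corollary 1(ii). Then $\tau_-\to0$ and $\tau_+\ge c\min\{n,N^2/n\}\gg L$. Hence $W\ge cn^{-s/2}$, and the second inequality in (7) holds. The first holds for small $c_3$, because $H(\tau<\tau_-)\le Ce^{-cn/L^2}$. ∎
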